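\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem statement}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\F}{\mathcal F}

\title{Maximum $k$-Biplex Search on Sparse Graphs\\ Through Fractional Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-biplex is a bipartite subgraph in which each vertex misses at most $k$ vertices of the opposite side. Maximum $k$-biplex search asks for one with the most edges among those with at least $\theta\ge 2k+1$ vertices per side. The guarantees of existing algorithms are exponential in the number $n$ of vertices or in the maximum degree, and the degeneracy technique used for related problems costs a factor of $n$ for each unit of $k$.

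We show that the exponent of $n$ can be bounded by the ratio of $k$ to a gap $t$ in the core decomposition. If a graph of degeneracy $d$ has an empty $(\theta-k-t+1,\beta)$-core, where $1\le t\le\theta-k$ and $\beta>d$, then a maximum $k$-biplex can be found deterministically in $(2k\beta/d)^{O(d)}\,n^{1+k/t}\log n$ time. In particular, the problem is fixed-parameter tractable in the maximum degree of \emph{one} side, with exponent $\theta/(\theta-k)<2$ for every $k$. Under the $3$-uniform hyperclique hypothesis, the exponent $1+k/t$ is optimal for all $t\ge 2k+1$, for all $t\ge k+1$ when $k$ is large, and for infinitely many pairs $(k,t)$ of each positive rational ratio. With degeneracy as the only parameter, the problem is W[1]-hard. Nevertheless, if the threshold is relaxed to $(1-\varepsilon)\theta$, a $k$-biplex with at least $1-\varepsilon$ times the optimal number of edges can be found in $(2k)^{O(d)}n^{2+24/\varepsilon}\log n$ time on every graph.
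\end{abstract}

\section{Introduction}

Purchases, authorships and gene expression records are naturally stored as bipartite graphs, and many mining tasks look for two groups of vertices that are almost completely joined. The biclique is the strictest model of such a pair. Since a single missing observation destroys a biclique, the $k$-biplex allows every vertex up to $k$ non-neighbors on the other side \cite{Sim}. Maximum $k$-biplex search asks for a $k$-biplex with the most edges, subject to a size threshold $\theta\ge 2k+1$ on both sides that guarantees connectivity. The problem is NP-hard \cite{YuLong}.

Several exact algorithms have been proposed \cite{Luo,YuLong,Pan,Cui}. The recent algorithm of Cui, Li, Dai and Wang \cite{Cui} targets the main difficulty of the area: on large sparse graphs, search becomes very slow as $k$ grows. Their experiments also show that it becomes much faster as $\theta$ grows. Their bound $O^*(\gamma_k^n)$, with $\gamma_k<2$, involves neither $\theta$ nor sparsity.

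For graphs with millions of vertices, one wants a bound that is polynomial in $n$, with the exponential part confined to a sparsity parameter. Such bounds are known for bicliques \cite{Eppstein} and $k$-plexes \cite{ListPlex}. Carried over to biplexes, the technique behind them guesses the $k$ non-neighbors of a seed vertex one at a time, which costs $n^{k+1}$. This paper asks when the exponent of $n$ has to grow with $k$, and how it depends on $\theta$.

\medskip
\noindent\textbf{Contributions.} We say that a graph has \emph{gap $t$ at width $\beta$} if its $(\theta-k-t+1,\beta)$-core is empty, where $1\le t\le\theta-k$ and $\beta$ exceeds the degeneracy $d$. Our results are as follows. All of them are worst-case bounds, and we make no experimental claims.

\smallskip
\noindent\underline{\emph{A covering-based exact algorithm.}} On graphs with gap $t$ at width $\beta$, we find a maximum $k$-biplex in $(2k\beta/d)^{O(d)}n^{1+k/t}\log n$ time (Theorem~\ref{thm:main}). If one side has maximum degree $\Delta$, this becomes
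\[
(2k\Delta/d)^{O(d)}\,n^{\theta/(\theta-k)}\log n,
\]
whatever the degrees on the other side are. Thus the condition $\theta\ge2k+1$, introduced for connectivity, is exactly the condition that makes this exponent smaller than $2$. On arbitrary graphs, we find the best solution having a side of size at least $d+k+t$ in $(2k)^{O(d)}n^{1+k/t}\log n$ time (Theorem~\ref{thm:skew}). The main tool lists all sets of small fractional cover number in a set system, without guessing how they are covered (Theorem~\ref{thm:list}).

\smallskip
\noindent\underline{\emph{An approximation scheme without a gap.}} On every graph that has a solution, we find a $k$-biplex with at least $(1-\varepsilon)\theta$ vertices per side and at least $1-\varepsilon$ times the optimal number of edges in $(2k)^{O(d)}n^{2+24/\varepsilon}\log n$ time (Theorem~\ref{thm:approx}). The tolerance $k$ is not relaxed.

\smallskip
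\noindent\underline{\emph{Lower bounds.}} For all $k$ and $t$, graphs with gap $t$ at constant width can have $\Omega(n^{1+k/t})$ distinct sides of maximal solutions (Theorem~\ref{thm:count}). Under the $3$-uniform hyperclique hypothesis, the same exponent is needed just to decide whether a solution exists. This holds for $t\ge 2k+1$, for $t\ge k+1$ when $k$ is large, and for infinitely many pairs of each ratio $k/t$ (Theorem~\ref{thm:lower}). Finally, the problem is W[1]-hard in $k+\theta+d$ (Theorem~\ref{thm:w1}). Unless $\mathrm{FPT}=\mathrm{W}[1]$, degeneracy alone therefore gives no exact algorithm with a constant exponent.

\section{Preliminaries}

Let $G=(U,V,E)$ be a bipartite graph with $n$ vertices and $m$ edges, and let $N(w)$ be the neighborhood of a vertex $w$. We use a word RAM with $O(\log n)$-bit words. Constants hidden in our upper bounds are absolute. Table~\ref{tab:not} collects the main notation.

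\begin{table}[t]
\centering
\caption{Main notation}\label{tab:not}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$k$, $\theta$ & the tolerance and the size threshold\\
$d$ & the degeneracy of $G$\\
$t$, $\beta$ & the core gap and its width\\
$N^+(w)$ & the neighbors that follow $w$ in a given order\\
$N^+[w]$ & $N^+(w)\cup\{w\}$\\
$\rho$ & a bound on the weight of a fractional cover\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[$k$-biplex]
A pair $(A,B)$ with $A\subseteq U$ and $B\subseteq V$ is a $k$-biplex if $|B\setminus N(u)|\le k$ for all $u\in A$ and $|A\setminus N(v)|\le k$ for all $v\in B$. It is \emph{feasible} if $|A|,|B|\ge\theta$.
\end{definition}

\begin{problem}[Maximum $k$-biplex search]
Given $G$ and integers $k\ge1$ and $\theta\ge2k+1$, find a feasible $k$-biplex that induces the largest number $\OPT$ of edges, or report that none exists.
\end{problem}

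The \emph{$(\alpha,\beta)$-core} is the largest subgraph in which all vertices from $U$ have degree at least $\alpha$ and all vertices from $V$ have degree at least $\beta$ (see \cite{Liu}). It is computed in linear time by repeatedly deleting a violating vertex. If it is empty, the deletion order satisfies $|N^+(u)|<\alpha$ for $u\in U$ and $|N^+(v)|<\beta$ for $v\in V$. We call this an \emph{$(\alpha,\beta)$-order}. The \emph{degeneracy} $d$ is the largest integer for which the $(d,d)$-core is nonempty, and a \emph{degeneracy order} is a $(d+1,d+1)$-order. Note that $m\le dn$.

\begin{lemma}\label{lem:basic}
Every feasible $k$-biplex $(A,B)$ satisfies $\theta\le\min\{|A|,|B|\}\le d+k$.
\end{lemma}
\begin{proof}
Its minimum degree is at least $\min\{|A|,|B|\}-k$ and at most $d$.
\end{proof}

Instances with $d<\theta-k$ are therefore rejected in linear time. In Sections~\ref{sec:exact} and~\ref{sec:approx} we assume that this test has been passed, so that
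\begin{equation}\label{eq:standing}
k<\theta-k\le d .
\end{equation}

\begin{definition}[Core gap]
Let $1\le t\le\theta-k$ and $\beta>d$ be integers. The graph $G$ has \emph{gap $t$ at width $\beta$} if its $(\theta-k-t+1,\beta)$-core is empty.
\end{definition}

The roles of $U$ and $V$ may be exchanged. Every graph has every gap $t\le\theta-k$ at some width, and the least such width is nondecreasing in $t$. If all vertices of $V$ have degree at most $\Delta$, then $G$ has the largest gap, $\theta-k$, at width $\Delta+1$.

\subsection{Existing Solutions}

Yu and Long \cite{YuLong} branch on a vertex with too many non-neighbors. Their running time is exponential in $n$, with bases $1.754$, $1.888$ and $1.947$ for $k=1,2,3$. For sparse graphs they give a variant whose bound is exponential in a polynomial of the maximum degree of the whole graph. Pan et al.\ \cite{Pan} restrict the search to suitable cores and then apply branch-and-bound. Cui et al.\ \cite{Cui} branch on deletions in the complement graph and lower the three bases to $1.725$, $1.856$ and $1.928$. These bounds remain superpolynomial when one side has constant degrees and the other contains hubs of degree $n^{\Omega(1)}$.

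Degeneracy offers a different starting point \cite{Eppstein,ListPlex}. If $w$ is the first vertex of a $k$-biplex in a degeneracy order, then the opposite side consists of a subset of $N^+(w)$ and at most $k$ further vertices. This gives $O(2^dn^{k+1})$ candidate sides. Our exact algorithm divides the $k$ in this exponent by $t$, at the price of a factor depending on the width.

\section{A Covering-based Algorithm}\label{sec:exact}

The algorithm lists candidates for one side and completes each of them optimally. We first show that the side of a solution has a light fractional cover. We then list all sets with such a cover, and finally show how to complete a candidate without scanning the graph.

\subsection{Covering-based Search Framework}

\begin{definition}[$\rho$-covered set]
Let $\F$ be a family of sets, with repetitions allowed. A set $A$ is \emph{$\rho$-covered} by $\F$ if there are reals $x_F\ge0$, for $F\in\F$, such that $\sum_Fx_F\le\rho$ and $\sum_{F\ni u}x_F\ge1$ for every $u\in A$.
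\end{definition}

\begin{lemma}[Covering]\label{lem:cover}
Fix an $(\alpha,\beta)$-order and an integer $t\ge1$. Let $(A,B)$ be a $k$-biplex with $|B|\ge\alpha-1+k+t$. Then $A$ is $(1+k/t)$-covered by $\{N^+(v):v\in V\}$, and $|A|\le\beta-1+k$.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_{k+t}$ be the first vertices of $B$ in the order, and let $u\in A$. The vertex $u$ has at least $\alpha-1+t$ neighbors in $B$, and at most $\alpha-1$ of them follow it. So its $t$ earliest neighbors in $B$ precede it. Since $u$ misses at most $k$ of $v_1,\dots,v_{k+t}$, these $t$ neighbors occur in this list. Hence $u$ lies in at least $t$ of the sets $N^+(v_i)$. Giving each of these $k+t$ sets weight $1/t$ proves the first claim.

It also follows that $v_1$ precedes all of $A$. Therefore $|A|-k\le|N^+(v_1)|\le\beta-1$.
\end{proof}

For $\alpha=\theta-k-t+1$, the hypothesis of the lemma is exactly $|B|\ge\theta$. Thus on a graph with gap $t$ it applies to every feasible $k$-biplex.

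\subsection{Listing Covered Sets}

If we knew which covering sets contain which elements of $A$, a worst-case optimal join \cite{AGM,NPRR} would list the possible sets $A$ with the desired exponent. However, there can be $2^{\Theta(d^2)}$ such incidence patterns. We avoid them by combining iterative reweighting, in the style of Clarkson \cite{Clarkson}, with the level-wise generation of Apriori \cite{Apriori}.

Let $\F$ consist of $M\ge1$ sets of size at most $q$. Elements are taken from the union of these sets. Fix a rational $\rho\ge1$ and an integer $Q$ with $M^\rho\le Q\le2M^\rho$. Each stored set $A$ carries a positive integer \emph{multiplier} $\mu_A(z)$ for every $z\in A$. Define
\[
w_A(F)=\prod_{z\in A\cap F}\mu_A(z),\qquad
W_A=\sum_{F\in\F}w_A(F),\qquad
W_A(u)=\sum_{F\ni u}w_A(F).
\]
The \emph{cost} of $A$ and the \emph{price} of an element $u\notin A$ are
\[
c(A)=\prod_{z\in A}\mu_A(z),\qquad
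\pi_A(u)=\left\lceil\frac{W_A}{\rho\,W_A(u)}\right\rceil .
\]
To \emph{extend} $A$ by $u$, we keep the old multipliers and give $u$ the multiplier $\pi_A(u)$. A rare element is expensive, but choosing it raises the weight of the sets that contain it, and hence makes their other elements cheaper.

\begin{algorithm}[t]
\caption{\textsf{ListCovered}$(\F,\rho,a)$}\label{alg:list}
$L_0\leftarrow\{\emptyset\}$\;
\For{$j\leftarrow0$ \KwTo $a-1$}{
  \ForEach{$A\in L_j$ and $u\notin A$ with $c(A)\,\pi_A(u)\le3^{j+1}Q$}{
    propose $A\cup\{u\}$, with the multipliers obtained by extending $A$ by $u$\;
  }
  $L_{j+1}\leftarrow$ the sets that received $j+1$ proposals\;
  for each set in $L_{j+1}$, keep a proposal of largest cost\;
}
\Return{$L_0\cup\dots\cup L_a$}\;
\end{algorithm}

\begin{theorem}\label{thm:list}
Let $\F$ consist of $M$ sets of size at most $q$, and let $\rho\ge1$ and $1\le a\le q$. The output of Algorithm~\ref{alg:list} contains every $\rho$-covered set of size at most $a$, and
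\[
|L_j|\le\frac{2(3\rho q)^j}{j!}\,M^\rho\qquad(0\le j\le a).
\]
The algorithm can be implemented in $(2\rho q/a)^{O(a)}M^\rho\log(2M)$ time.
\end{theorem}
\begin{proof}
\emph{Completeness.} Extending $A$ by $u$ increases the total weight by $(\pi_A(u)-1)W_A(u)\le W_A/\rho$. Since $W_\emptyset=M$, any sequence of $j$ extensions leaves a total weight of at most $(1+1/\rho)^jM$.

We use induction on $j$. Let $A'$ be a set of size $j+1$ with a cover $(x_F)$ of weight at most $\rho$, and let $u\in A'$. The set $A=A'\setminus\{u\}$ is also $\rho$-covered, so it is in $L_j$. Let $\mu$ and $w$ be the multipliers and weights after extending $A$ by $u$. All multipliers are at least $1$, and each $w(F)$ is at most the total weight. Hence
\[
c(A)\pi_A(u)=\prod_{z\in A'}\mu(z)
\le\prod_{z\in A'}\mu(z)^{\sum_{F\ni z}x_F}
=\prod_{F}w(F)^{x_F}
\le\bigl((1+1/\rho)^{j+1}M\bigr)^{\rho}
\le3^{j+1}Q .
\]
Thus $A'$ receives one proposal for each of its $j+1$ elements and enters $L_{j+1}$.

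\emph{Size.} Put $\Phi_j=\sum_{A\in L_j}1/c(A)$, so that $\Phi_0=1$. Each member of $\F$ has at most $q$ elements, and therefore
\[
\sum_{u\notin A}\frac1{\pi_A(u)}\le\frac{\rho}{W_A}\sum_{u\notin A}W_A(u)\le\rho q .
\]
Each set in $L_{j+1}$ keeps the most costly of its $j+1$ proposals. It follows that
\[
(j+1)\Phi_{j+1}\le\sum_{A\in L_j}\sum_{u\notin A}\frac1{c(A)\pi_A(u)}\le\rho q\,\Phi_j .
\]
Hence $\Phi_j\le(\rho q)^j/j!$. Every $A\in L_j$ has $c(A)\le3^jQ$, so
\begin{equation}\label{eq:size}
|L_j|\le3^jQ\,\Phi_j\le\frac{(3\rho q)^j}{j!}\,Q\le(3e\rho q/a)^aQ ,
\end{equation}
where the last step uses $j\le a\le q$.

\emph{Time.} Let $\supp(T)$ be the number of members of $\F$ that contain $T$. We tabulate all nonzero values with $|T|\le a$ by visiting at most $M(eq/a)^a$ subsets. For each tabulated $T$ with $|T|<a$, we list the elements $u\notin T$ with $\supp(T\cup\{u\})>0$ in nonincreasing order of this value.

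Fix $A\in L_j$. For $T\subseteq A$ put $\lambda(T)=\prod_{z\in T}(\mu_A(z)-1)\ge0$. Expanding the product gives $w_A(F)=\sum_{T\subseteq A\cap F}\lambda(T)$, and so
\begin{equation}\label{eq:expand}
W_A=\sum_{T\subseteq A}\lambda(T)\,\supp(T),\qquad
W_A(u)=\sum_{T\subseteq A}\lambda(T)\,\supp(T\cup\{u\}).
\end{equation}
A price can thus be computed with $O(2^j)$ lookups.

It remains to find the elements that pass the test in line~3. Let $y_A=3^{j+1}Q/c(A)\ge1$. If $\pi_A(u)\le y_A$, then $W_A(u)\ge W_A/(\rho y_A)$. By \eqref{eq:expand}, some $T\subseteq A$ with $\supp(T)>0$ then satisfies
\[
\supp(T\cup\{u\})\ge\frac{\supp(T)}{\rho y_A}.
\]
For a fixed $T$, the elements satisfying this inequality form a prefix of its list. The prefix has length at most $\rho qy_A$, because $\sum_{u\notin T}\supp(T\cup\{u\})\le q\,\supp(T)$. We test the distinct elements of these prefixes, using $O(4^j\rho qy_A)$ lookups and arithmetic operations. The sum $\sum_{A\in L_j}y_A=3^{j+1}Q\Phi_j$ is bounded by \eqref{eq:size}.

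We keep the table and the proposals in balanced search trees. All integers have $O(a+\rho\log(2M))$ bits. Each operation therefore takes $(\rho q)^{O(1)}\log(2M)$ time. Since $q\le(2q/a)^a$, the stated bound follows.
\end{proof}

\subsection{Completing a Listed Set}

Scanning the graph once per candidate would add $1$ to the exponent. Instead, we count vertices by their neighborhoods in the candidate, using the inclusion--exclusion method of Drange et al.\ \cite{Drange}. Part (b) of the next lemma is needed only in Section~\ref{sec:approx}.

\begin{lemma}[Completion]\label{lem:complete}
After $2^{O(d)}n\log n$ preprocessing time, the following problems can be solved for any vertex set $K$ with $|K|\le6d$. The optimal value, or infeasibility, is determined in $(2k)^{O(d)}\log n$ time.
\begin{enumerate}
\item[(a)] Given $K\subseteq U$ and an integer $s$, maximize the number of edges of a $k$-biplex $(K,B)$ with $|B|\ge s$. The case $K\subseteq V$ is symmetric.
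\item[(b)] Given $0\le x,y\le4k$, choose $X\subseteq U\setminus K$ and $Y\subseteq V\setminus K$ of sizes $x$ and $y$ such that $K\cup X\cup Y$ is a $k$-biplex even after all edges between $X$ and $Y$ are erased. Maximize the number of remaining edges.
\end{enumerate}
An optimal solution can be recovered in $(2k)^{O(d)}n\log n$ further time.
\end{lemma}
\begin{proof}
Fix a degeneracy order. For each side, tabulate the number of its vertices $w$ with $T\subseteq N^+(w)$, for all $T$ for which this number is nonzero. This requires visiting at most $2^dn$ subsets.

Given $K$, inclusion--exclusion yields, for each side and each $T\subseteq K$, the number of vertices $w$ with $N^+(w)\cap K=T$. If $w\notin\bigcup_{z\in K}N^+[z]$, then $N(w)\cap K=N^+(w)\cap K$. We correct the counts by inspecting the at most $(d+1)|K|$ other vertices individually. Define the \emph{class} of $w\notin K$ by its side and the set $N(w)\cap K$. We have now computed the sizes of all classes in $2^{O(d)}\log n$ time.

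For (a), discard the classes that miss more than $k$ vertices of $K$, and take every vertex adjacent to all of $K$. At most $k$ members of any other class can be used, since they share a non-neighbor in $K$. This leaves at most $k2^{|K|}$ items. We process them by dynamic programming. A state records the number of non-neighbors of each vertex of $K$, which must lie in $\{0,\dots,k\}$, and the number of items taken, which is at most $k|K|$. There are $(2k)^{O(d)}$ states. Each state determines $|B|$ and the number of edges, so we select the best reachable state with $|B|\ge s$.

For (b), a vertex may enter $X$ only if it misses at most $k-y$ vertices of $K\cap V$, and symmetrically for $Y$. The only other constraints concern the vertices of $K$. We keep up to $4k$ items from each admissible class and run the same dynamic program. It now starts from the numbers of non-neighbors inside $K$, and counts the items taken on each side separately.

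To recover a solution, trace back the number of vertices used from each class and scan the graph once.
\end{proof}

\subsection{Implementation Details}

\begin{algorithm}[t]
\caption{The covering-based algorithm}\label{alg:main}
\KwIn{$G$, $k$, $\theta$, and integers $t,\beta$ such that $G$ has gap $t$ at width $\beta$}
\KwOut{A maximum feasible $k$-biplex, if one exists}
$\rho\leftarrow1+k/t$; compute a degeneracy order\;
\ForEach{$A\in\textsf{ListCovered}(\{N^+(v):v\in V\},\rho,d+k)$ with $|A|\ge\theta$}{
  evaluate $A$ by Lemma~\ref{lem:complete}(a) with $s=d+k+t$\;
}
repeat lines 2--3 with $U$ and $V$ exchanged\;
compute a $(\theta-k-t+1,\beta)$-order, and let $N^+$ refer to it in line 6\;
\ForEach{$A\in\textsf{ListCovered}(\{N^+(v):v\in V\},\rho,3d)$ with $|A|\ge\theta$}{
  evaluate $A$ by Lemma~\ref{lem:complete}(a) with $s=\theta$\;
}
recover and return the best solution evaluated, if any\;
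\end{algorithm}

Algorithm~\ref{alg:main} has two phases. The first (lines 1--4) handles solutions with a long side and does not use the gap. The second (lines 5--7) handles the remaining solutions. Their sides have size $O(d)$, which keeps the width $\beta$ out of the exponent. We analyze the phases in turn.

\begin{theorem}\label{thm:skew}
Let $G$ have degeneracy $d$, and let $t\ge1$ be any integer. Among the feasible $k$-biplexes with a side of size at least $d+k+t$, one with the most edges can be found in $(2k)^{O(d)}n^{1+k/t}\log n$ time. If $\OPT\ge(d+k)(d+k+t)$, it is a maximum $k$-biplex.
\end{theorem}
\begin{proof}
Run the first phase. Every solution it evaluates is feasible, as $d+k\ge\theta$. Suppose that $(A,B)$ is feasible and $|B|\ge d+k+t$. By Lemma~\ref{lem:cover} with $\alpha=\beta=d+1$, the set $A$ is $\rho$-covered and has size at most $d+k$. It is therefore listed in line~2 and completed optimally in line~3. Line~4 handles the symmetric case. The time bound follows from Theorem~\ref{thm:list}, with $a=q=d+k\le2d$ and $\rho\le2k$, and from Lemma~\ref{lem:complete}.

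By Lemma~\ref{lem:basic}, the longer side of an optimal solution has size at least $\OPT/(d+k)$. This proves the last claim.
\end{proof}

\begin{theorem}\label{thm:main}
If $G$ has degeneracy $d$ and gap $t$ at width $\beta$, then Algorithm~\ref{alg:main} solves maximum $k$-biplex search in time
\[
(2k\beta/d)^{O(d)}\;n^{1+k/t}\log n .
\]
\end{theorem}
\begin{proof}
Only feasible solutions are evaluated. Let $(A,B)$ be optimal. If $|A|\ge d+k+t$, the first phase finds the optimum. Otherwise $|A|\le3d$, because $k,t\le d$ by \eqref{eq:standing}. Apply Lemma~\ref{lem:cover} to the order of line~5. Since $|B|\ge\theta$, the set $A$ is $\rho$-covered. Hence it is listed in line~6, and line~7 finds the optimum.

The time of the second phase follows from Theorem~\ref{thm:list}, with $a=3d$, $q=3\beta$ and $\rho\le2k$, and from Lemma~\ref{lem:complete}.
\end{proof}

\begin{corollary}\label{cor:oneside}
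If one side of $G$ has maximum degree $\Delta$, maximum $k$-biplex search can be solved in $(2k\Delta/d)^{O(d)}n^{\theta/(\theta-k)}\log n$ time. The first factor is at most $\Delta^{O(\Delta)}$, and the exponent of $n$ is at most $2-1/(k+1)$.
\end{corollary}
\begin{proof}
Call that side $V$, and take $t=\theta-k$ and $\beta=\Delta+1$. The last two claims follow from $k<d\le\Delta$ and $\theta\ge2k+1$.
\end{proof}

\section{Approximation Without a Core Gap}\label{sec:approx}

Without a gap at small width, neither side of a solution need have a light cover by small sets. We show that such a cover still exists for all of the solution except a part with few internal edges. Those edges can be ignored at a small loss. Throughout this section, $\F=\{N^+[w]:w\in U\cup V\}$ for a fixed degeneracy order.

\begin{lemma}\label{lem:skeleton}
Let $(A,B)$ be a feasible $k$-biplex and $r\ge0$ an integer. At least one of the following holds.
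\begin{enumerate}
\item[(i)] One of $A,B$ is $2$-covered by $\F$ and has size at most $d+k$.
\item[(ii)] Some $K\subseteq A\cup B$ with $|K|\le6d$ is $\bigl(2+\frac{8k}{r+1}\bigr)$-covered by $\F$, and $(A\cup B)\setminus K$ has at most $4k$ vertices and induces a graph of maximum degree at most $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_1$ and $v_1$ be the first vertices of $A$ and $B$. By symmetry, assume that $v_1$ precedes $u_1$. Then $|A|\le d+k$. Let $B_0$ be the set of vertices of $B$ that precede $u_1$. If $|B_0|\ge2k$, choose $2k$ of them. Every vertex of $A$ is a later neighbor of at least $k$ of these, so weights $1/k$ give (i).

Otherwise, give weight $1$ to $N^+[u_1]$ and to $N^+[v_1]$, and let $Z$ be the uncovered part of $A\cup B$. It contains at most $k$ vertices of $A$, fewer than $2k$ of $B_0$, and at most $k$ of $B\setminus B_0$. Thus $|Z|\le4k$, and $|A\cup B|\le2d+2+4k\le6d$.

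While some $z\in Z$ has more than $r/2$ later neighbors in $Z$, give weight $1$ to $N^+[z]$ and remove this set from $Z$. Each step removes at least $(r+1)/2$ vertices, so it spends at most $2/(r+1)$ per removed vertex. Let $Z'$ be what remains. Give weight $2/(r+1)$ to $N^+[z]$ for each $z\in Z'$. This covers every vertex with more than $r/2$ earlier neighbors in $Z'$.

Let $Z''$ consist of the vertices of $Z'$ with at most $r/2$ earlier neighbors in $Z'$, and put $K=(A\cup B)\setminus Z''$. Then $K$ is covered with total weight at most $2+4k\cdot2/(r+1)$. Each vertex of $Z''$ has at most $r/2$ earlier and at most $r/2$ later neighbors in $Z''$.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $0<\varepsilon<1$, and let $G$ have degeneracy $d$ and contain a feasible $k$-biplex. A $k$-biplex with at least $(1-\varepsilon)\theta$ vertices on each side and at least $(1-\varepsilon)\OPT$ edges can be found in time
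\[
(2k)^{O(d)}\,n^{2+\frac{24k}{\varepsilon(\theta-k)}}\log n\;\le\;(2k)^{O(d)}\,n^{2+24/\varepsilon}\log n .
\]
\end{theorem}
\begin{proof}
Put $r=\lfloor\varepsilon(\theta-k)/3\rfloor$ and $\rho=2+8k/(r+1)$. Run Algorithm~\ref{alg:list} with $a=q=6d$, and treat each listed set $K$ as follows.
\begin{itemize}
\item If $K$ lies in one side and $|K|\ge\theta$, apply Lemma~\ref{lem:complete}(a) with $s=\theta$.
\item For all $x,y\le4k$ with $|K\cap U|+x\ge\theta-r$ and $|K\cap V|+y\ge\theta-r$, apply Lemma~\ref{lem:complete}(b).
\end{itemize}
Return the solution of largest value. Restoring erased edges preserves the $k$-biplex property, and both sides have size at least $\theta-r\ge(1-\varepsilon)\theta$. The time bound follows from $\rho\le10k$ and $r+1>\varepsilon(\theta-k)/3$.

Apply Lemma~\ref{lem:skeleton} to an optimal solution $(A,B)$. In case (i), the algorithm attains the value $\OPT$. In case (ii), let $X_0=A\setminus K$ and $Y_0=B\setminus K$. Obtain $X$ by removing $\min\{r,|X_0|\}$ vertices from $X_0$, and obtain $Y$ from $Y_0$ in the same way.

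Each vertex of $X$ had at least $\max\{|Y_0|-r,0\}=|Y|$ non-neighbors in $Y_0$. Hence, after all edges between $X$ and $Y$ are erased, it has no more non-neighbors than it had in $B$. The same holds for $Y$, and the vertices of $K$ gain no non-neighbors. So $(X,Y)$ is a valid choice in one of the calls to Lemma~\ref{lem:complete}(b).

Let $p=\max\{|A|,|B|\}$. Removing vertices loses at most $2rp$ edges, and erasing loses at most $rp$. Since $\OPT\ge p(\theta-k)$, the total loss is at most $3r\,\OPT/(\theta-k)\le\varepsilon\,\OPT$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A \emph{clique} in a $j$-uniform hypergraph is a vertex set all of whose $j$-subsets are hyperedges. The \emph{$3$-uniform hyperclique hypothesis} \cite{LVW} states that, for all fixed $\ell\ge4$ and $\varepsilon>0$, no algorithm detects an $\ell$-clique in an $N$-vertex $3$-uniform hypergraph in $O(N^{\ell-\varepsilon})$ time. We do not use the Exponential Time Hypothesis, which recent preprints claim to refute (see \cite{Chen}).

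Throughout this section, $1\le t\le\theta-k$ and $b=k+t$. All our constructions use the following lemma.

\begin{lemma}[Padding]\label{lem:pad}
Let $G_0=(U_0,V_0,E_0)$ be a bipartite graph in which every vertex of $V_0$ has degree $t$. Obtain $G$ by adding $\theta-b$ vertices to each side and joining each of them to the entire opposite side of $G$.
\begin{enumerate}
\item[(a)] $G$ has degeneracy at most $\theta-k$, and has gap $t$ at width $\theta-k+1$.
\item[(b)] $G$ has a feasible $k$-biplex if and only if $G_0$ has a $k$-biplex $(A,B)$ with $|A|,|B|\ge b$.
\item[(c)] Every such $k$-biplex of $G_0$ has $|A|=b$ and $N_{G_0}(v)\subseteq A$ for all $v\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), first delete $V_0$, whose vertices have degree $t+\theta-b=\theta-k$. Next delete the whole side $U$, whose vertices now have degree $\theta-k-t$. The remaining vertices are isolated. For (b), add or remove the new vertices. For (c), each $v\in B$ satisfies $t\ge|N_{G_0}(v)\cap A|\ge|A|-k\ge t$, so equality holds throughout.
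\end{proof}

We first show, without any hypothesis, that the number of candidate sides can reach our bound.

\begin{theorem}\label{thm:count}
For all fixed $k\ge1$, $\theta\ge2k+1$ and $1\le t\le\theta-k$, there are arbitrarily large graphs with gap $t$ at width $\theta-k+1$ whose maximal feasible $k$-biplexes have $\Omega(n^{1+k/t})$ distinct sides in $U$.
\end{theorem}
\begin{proof}
Let $G_0$ be the incidence graph between an $N$-set and its $t$-subsets, and pad it. Then $n=\Theta(N^t)$. Arrange any $b$-subset $A$ on a cycle. Together with its $b$ cyclic intervals of length $t$, it forms a $t$-regular subgraph, which is a $k$-biplex. Add the padding vertices and extend to a maximal $k$-biplex. By Lemma~\ref{lem:pad}(c), no further vertex of $U_0$ is added. This gives $\binom Nb=\Omega(n^{b/t})$ distinct sides.
\end{proof}

The next two reductions carry the exponent over to the decision problem. The first follows the cyclic embedding of hypercliques in \cite{LVW}. Here the biplex condition itself has to enforce the intended pattern.

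\begin{lemma}\label{lem:cyclic}
Fix $k$ and $t>k$ with $t\ge3$. Suppose that some $D\subseteq\mathbb Z_b$ of size $t$ has the property that every $3$-subset of $\mathbb Z_b$ lies in a translate of $D$. From an $N$-vertex $3$-uniform hypergraph $H$, one can build in $O(N^t)$ time a graph $G_0$ as in Lemma~\ref{lem:pad} that has a $k$-biplex with both sides of size at least $b$ if and only if $H$ has a $b$-clique.
\end{lemma}
\begin{proof}
Let $U_0=\mathbb Z_b\times V(H)$. For each $i\in\mathbb Z_b$ and each injective map $\varphi:i+D\to V(H)$ whose image is a clique, create a vertex $(i,\varphi)\in V_0$. Join it to the $t$ vertices $(j,\varphi(j))$.

Given a clique $\{x_j:j\in\mathbb Z_b\}$, take the vertices $(j,x_j)$ and, for each $i$, the restriction of $j\mapsto x_j$ to $i+D$. They induce a $t$-regular graph with $b$ vertices per side, which is a $k$-biplex.

Conversely, let $(A,B)$ be a $k$-biplex with $|A|,|B|\ge b$. Since $|B|>2k$, any two vertices of $A$ have a common neighbor, so they differ in both coordinates. Thus $A=\{(j,x_j):j\in\mathbb Z_b\}$ with distinct $x_j$. For each $i$, at most one vertex $(i,\varphi)$ has its neighborhood inside $A$. By Lemma~\ref{lem:pad}(c) and $|B|\ge b$, such a vertex exists for every $i$. Every triple of indices lies in some $i+D$, so the $x_j$ form a clique.
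\end{proof}

\begin{lemma}\label{lem:twins}
Fix $\ell>h\ge j\ge2$. Suppose that $b/t=\ell/h$ and that $b$ is divisible by $\ell$ and by $\binom\ell h$. From an $N$-vertex $j$-uniform hypergraph $H$, one can build in $b^{O(1)}N^h$ time a graph $G_0$ as in Lemma~\ref{lem:pad} that has a $k$-biplex with both sides of size at least $b$ if and only if $H$ has an $\ell$-clique.
\end{lemma}
\begin{proof}
Let $U_0$ contain $b/\ell$ copies of each vertex of $H$. Let $V_0$ contain $b/\binom\ell h$ copies of each $h$-clique, each joined to all $hb/\ell=t$ copies of its vertices. The copies of the vertices and $h$-subsets of an $\ell$-clique induce a $t$-regular graph with $b$ vertices per side.

Conversely, let $(A,B)$ be a $k$-biplex with $|A|,|B|\ge b$. By Lemma~\ref{lem:pad}(c), the $h$-cliques represented in $B$ span at most $\ell$ vertices of $H$. Since $|B|\ge b$, there are at least $\binom\ell h$ of these cliques. Hence they are all the $h$-subsets of an $\ell$-set, which is a clique.
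\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $k_0$ with the following property. Fix $k\ge1$, $\theta\ge2k+1$ and $1\le t\le\theta-k$ such that one of these conditions holds:
\begin{enumerate}
\item[(a)] $t\ge2k+1$;
\item[(b)] $t\ge k+1$ and $k\ge k_0$;
\item[(c)] $1+k/t=\ell/h$ for integers $\ell>h\ge3$ such that $\ell$ and $\binom\ell h$ divide $k+t$.
\end{enumerate}
Under the $3$-uniform hyperclique hypothesis, there is no $\varepsilon>0$ for which the existence of a feasible $k$-biplex can be decided in $O(n^{1+k/t-\varepsilon})$ time on graphs with gap $t$ at width $\theta-k+1$.
\end{theorem}
\begin{proof}
In cases (a) and (b), we construct the set $D$ required by Lemma~\ref{lem:cyclic}. In case (a), any $t$-subset of $\mathbb Z_b$ works. Indeed, each point is missed by exactly $k$ of the $b>3k$ shifts of $D$.

In case (b), let $g=\lceil b^{1/3}\rceil$. Let $D_0$ be the set of residues of the integers $c_0+c_1g+c_2g^2$ with all $|c_i|<g$ and at least one $c_i=0$. Given $x_0,x_1,x_2\in\{0,\dots,b-1\}$, let $s$ be the three-digit number in base $g$ whose $i$-th digit is that of $x_i$. Then $x_i-s\in D_0$ for $i=0,1,2$. For large $k$ we have $|D_0|\le12g^2\le b/2<t$, so we may enlarge $D_0$ to a set $D$ of size $t$.

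In both cases, Lemmas~\ref{lem:cyclic} and~\ref{lem:pad} give an instance with $n=O(N^t)$. The assumed algorithm would detect $b$-cliques in $O(N^t+N^{b-t\varepsilon})$ time. Since $b\ge4$ and $t<b$, this contradicts the hypothesis.

In case (c), use Lemma~\ref{lem:twins} with $j=3$ instead. Then $n=O(N^h)$, and $\ell$-cliques would be detected in $O(N^h+N^{\ell-h\varepsilon})$ time.
\end{proof}

Every rational number greater than $1$ can be written as $\ell/h$ with $h\ge3$. Letting $b$ range over the multiples of $\ell\binom\ell h$ shows that it occurs in case (c) for infinitely many pairs $(k,t)$. When $t=\theta-k$ there is no padding, and all vertices of $V$ have degree $\theta-k$. Under the hypothesis, the exponent $\theta/(\theta-k)$ in Corollary~\ref{cor:oneside} is therefore optimal for all $\theta\ge3k+1$, and for all $\theta\ge2k+1$ once $k\ge k_0$.

Finally, degeneracy alone does not suffice, even at the smallest value that permits a solution.

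\begin{theorem}\label{thm:w1}
Deciding whether a feasible $k$-biplex exists is W[1]-hard with parameter $k$, even if $\theta=2k+1$ and the degeneracy is at most $k+1$.
\end{theorem}
\begin{proof}
Detecting an $\ell$-clique in a graph is W[1]-hard with parameter $\ell$ \cite{DF}. By adding universal vertices, we may assume that $\ell\ge5$ is odd. Take $h=j=2$, $b=\binom\ell2$, $t=\ell-1$ and $k=b-t$. Then $\ell$ divides $b$, $b/t=\ell/2$, and $t\le k+1$. Apply Lemma~\ref{lem:twins}, and then Lemma~\ref{lem:pad} with $\theta=2k+1$.
\end{proof}

Unless $\mathrm{FPT}=\mathrm{W}[1]$, this theorem also explains the form of our upper bounds.
\begin{itemize}
\item The first factor in Theorem~\ref{thm:main} cannot be replaced by $f(d)\beta^{O(1)}$ for a computable $f$, since every graph has gap $\theta-k$ at width $n$.
\item Theorem~\ref{thm:approx} has to relax the threshold, since otherwise it would decide feasibility.
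\item Its running time cannot be improved to $f(d,\varepsilon)n^{O(1)}$, since taking $\varepsilon=1/(\theta+1)$ decides feasibility as well.
\end{itemize}

\section{Related Works}

\noindent\textbf{Maximal $k$-biplex enumeration.} Sim et al.\ \cite{Sim} studied the enumeration of these subgraphs as quasi-bicliques. Yu et al.\ \cite{YuEnum} achieved polynomial delay for fixed $k$, and Dai et al.\ \cite{Dai} obtained exponential bases below $2$. Many maximal $k$-biplexes can share one side. Our algorithm handles all of them in one dynamic program.

\medskip
\noindent\textbf{Cohesive subgraphs of sparse graphs.} Eppstein \cite{Eppstein} lists maximal bicliques in linear time for bounded degeneracy, and Chen et al.\ \cite{Chen} develop this idea into a practical algorithm. For $k$-plexes, Wang et al.\ \cite{ListPlex} confine the exponential factor to the degeneracy, with a polynomial factor whose degree grows with $k$. Koana, Komusiewicz and Sommer \cite{Koana} prove W[1]-hardness for plexes with degeneracy included in the parameter. Theorem~\ref{thm:w1} is a bipartite counterpart under the threshold $2k+1$. The degeneracy gap of \cite{Gap} differs from our core gap: it compares the degeneracy with the solution size, and helps when it is small.

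\medskip
\noindent\textbf{Fractional covers.} Friedgut and Kahn \cite{FK} and Atserias, Grohe and Marx \cite{AGM} showed that fractional cover numbers control the number of occurrences of a fixed pattern. Ngo et al.\ \cite{NPRR} gave a matching algorithm. Closest to our setting, Bressan, Lanzinger and Roth \cite{BLR} use fractional covers to count a given pattern in directed graphs of bounded outdegree. The exponent $\rho$ in Theorem~\ref{thm:list} comes from this line of work. What we add is the connection between cores and covers of biplexes, and a listing procedure that treats all patterns at once with overhead $(2\rho q/a)^{O(a)}$.

\section{Conclusion}

On graphs with core gap $t$ at bounded width, maximum $k$-biplex search can be solved with exponent $1+k/t$. This exponent is below $2$ for every $k$ when one side has bounded degree. It is optimal for listing the sides of solutions, and, under the hyperclique hypothesis, for the search problem in the ranges of Theorem~\ref{thm:lower}. With degeneracy as the only parameter, exact search is W[1]-hard, while approximate search with a relaxed threshold has an exponent bounded independently of $k$. The optimal exponent for the remaining pairs $(k,t)$ is open. It also remains to be seen whether reweighting can speed up practical branch-and-bound solvers.

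\end{document}
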